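\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\interior}{\operatorname{int}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\algmax}{mSPS\textsubscript{max}}

\title{Stochastic Mirror Descent: A Short Analysis\\ of Constant and Polyak Stepsizes via Nonnegativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the four main theorems of D'Orazio, Loizou, Laradji and Mitliagkas on stochastic mirror descent (SMD). Two concern a constant stepsize under relative smoothness, and two concern the mirror stochastic Polyak stepsize (mSPS) under smoothness. We derive all four, with the original hypotheses and constants, from one observation: if the function minimized in a mirror step is nonnegative, then it bounds the Bregman divergence to the next iterate. For each stepsize, nonnegativity is a one-line computation in which the next iterate does not appear. A single recursion then gives every rate. The same proof covers the largest stepsize that preserves nonnegativity, and so yields a stochastic Polyak stepsize for relatively smooth problems.
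\end{abstract}

\section{Introduction}

Our subject is the problem
\begin{align}\label{problem}
\min_{x\in\X} f(x)=\E_\xi[f_\xi(x)],
\end{align}
over a closed convex set $\X\subseteq\R^d$, bounded or not. The losses are differentiable, and at each $x\in\X$ the random quantities $f_\xi(x)$ and $\nabla f_\xi(x)$ have means $f(x)$ and $\nabla f(x)$. We suppose that a minimizer exists, fix one and call it $x_*$. The algorithm sees independent copies $\xi_1,\xi_2,\dots$ of $\xi$.

\citet{dorazio} proved that stochastic mirror descent (SMD) solves \eqref{problem} up to a neighborhood, with no bound on the gradients or on their variance. The neighborhood is governed by one of
\begin{align}\label{sigmas}
\sigma^2=f(x_*)-\E[f_\xi^*],\qquad \sigma_\X^2=f(x_*)-\E[f_\xi^*(\X)],
\end{align}
where $f_\xi^*=\inf_{\R^d}f_\xi$ and $f_\xi^*(\X)=\inf_\X f_\xi$. Their main result has four parts, numbered Theorems 1, 3, 5 and 7 in their paper. These give a linear and a sublinear rate for a constant stepsize, and a linear and a sublinear rate for the capped Polyak stepsize \algmax{}.

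Their proofs expand the divergence from $x_*$ to the next iterate, estimate the resulting error terms, and regroup until a recursion appears. We observe that the bound reached in this way is the objective of the mirror step itself, shifted by a constant and evaluated at $x_*$. Such a bound holds as soon as the shifted objective is nonnegative, so the expansion can be skipped.

\subsection{Main Contributions}
\begin{itemize}
\item \textbf{One test for both stepsizes.} We replace the one-step analysis of SMD by the question of whether an explicit function is nonnegative on $\X$. The next iterate enters the proof in a single line (Lemma~\ref{lem:main}).

\item \textbf{One recursion for four theorems.} All four results are instances of Proposition~\ref{prop:rec}. The complete proof is in Appendices~\ref{app:lemmas} and~\ref{app:rates} and quotes no result from the optimization literature. The almost sure corollaries follow without a supermartingale convergence theorem.

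\item \textbf{An adaptive stepsize under relative smoothness.} \citet{dorazio} close by asking for a version of \algmax{} for relatively smooth problems. The largest stepsize that passes our test is such a version, and it satisfies the analogue of their linear rate (Theorem~\ref{thm:relative}).
\end{itemize}

\section{Related Work}

\paragraph{One-step inequalities.} Lemma~\ref{lem:main} is a weakened form of the three-point inequality of \citet{chen}; see also \citet{tseng}. \citet{lu} used that inequality to analyze deterministic mirror descent under relative smoothness, a condition also studied by \citet{birnbaum} and \citet{bauschke}. We claim no novelty for the inequality. Our contribution is the choice of the function to which it is applied, and the common proof that results.

\paragraph{Models of the loss.} Treating a stochastic step as the minimization of a regularized model, and comparing the model with a lower bound on the loss, are ideas from model-based optimization \citep{asi,davis}. The closest works to ours track the minimum value of the regularized model. \citet{hendrikx}, following \citet{dragomir}, defines a variance for SMD from its expectation. \citet{schaipp} define a stability index for Euclidean methods from it. We need only the sign of a shifted version of this value. Section~\ref{sec:compare} compares the proofs.

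\paragraph{Polyak stepsizes.} The stochastic Polyak stepsize (SPS) and its analysis through $\sigma^2$ are due to \citet{loizou}. We borrow their device of trapping the random stepsize between two constants. The lower constant comes from the self-bounding property of smooth functions \citep{srebro}. \citet{orabona} unify Euclidean Polyak methods through surrogate losses. \citet{gower} and \citet{zhang} study stochastic Bregman variants, with rates under norm-based assumptions. \citet{kunstner} obtain deterministic rates under relative assumptions for a Bregman-projection stepsize due to Kiwiel, and leave its stochastic rates open. The stepsize of Section~\ref{sec:relative} is a different one.

\section{Background}\label{sec:background}

We write $\|\cdot\|$ for a norm on $\R^d$, $\|\cdot\|_*$ for its dual, and $\bar x_t=\frac1t\sum_{s=1}^t x_s$. The Bregman divergence of a function $F$ that is differentiable at $y$ is
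\[
B_F(x;y)=F(x)-F(y)-\ip{\nabla F(y)}{x-y}.
\]
Adding an affine function to $F$ leaves $B_F$ unchanged. The mirror map $\psi:\D\to\R$ is convex, and differentiable on $\interior\D$, so $B_\psi\ge0$. The constants $L,\mu,\mu_\psi$ below are positive.

\begin{definition}
We call $F$ $L$-smooth relative to $\psi$ if $B_F\le LB_\psi$, and $\mu$-strongly convex relative to $\psi$ if $B_F\ge\mu B_\psi$. We call $\psi$ $\mu_\psi$-strongly convex for $\|\cdot\|$ if $B_\psi(x;y)\ge\frac{\mu_\psi}{2}\|x-y\|^2$. These three inequalities are required on $\X\times(\X\cap\interior\D)$. We call $F$ $L$-smooth for $\|\cdot\|$ if $B_F(x;y)\le\frac L2\|x-y\|^2$ for all $x,y\in\R^d$.
\end{definition}

\subsection{Mirror descent}

From a fixed $x_1\in\X\cap\interior\D$, SMD computes $g_t=\nabla f_{\xi_t}(x_t)$ and moves to
\begin{align}\label{update}
x_{t+1}=\arg\min_{x\in\X}\ \ip{g_t}{x}+\frac1{\eta_t}B_\psi(x;x_t).
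\end{align}
The following assumption of \citet{dorazio} is in force throughout.

\begin{assumption}
We have $\X\subseteq\D$, and for every vector $g_t$ and every $\eta_t>0$ the minimizer in \eqref{update} exists and lies in $\interior\D$.
\end{assumption}

We use only one fact about this update. Its proof, like all the others, is in the appendix.

\begin{lemma}\label{lem:main}
Let $\Phi$ be the sum of $\psi$ and an affine function, and let $x^+\in\X\cap\interior\D$ minimize $\Phi$ over $\X$. If $\Phi\ge0$ on $\X$, then $\Phi(x)\ge B_\psi(x;x^+)$ for all $x\in\X$.
\end{lemma}

\subsection{Lower bounds and interpolation}

To handle both quantities in \eqref{sigmas} at once, let $\ell_\xi\le f_\xi^*(\X)$ be an integrable lower bound on the loss, and put
\[
h_t=f_{\xi_t}-\ell_{\xi_t},\qquad h=f-\E[\ell_\xi],\qquad \sigma_\ell^2=h(x_*).
\]
The shifted losses $h_t$ and $h$ are nonnegative on $\X$. They have the same gradients and divergences as $f_{\xi_t}$ and $f$. The choices $\ell_\xi=f_\xi^*$ and $\ell_\xi=f_\xi^*(\X)$ give $\sigma_\ell^2=\sigma^2$ and $\sigma_\ell^2=\sigma_\X^2$, and each is integrable exactly when the corresponding quantity is finite. Interpolation is the case $\sigma_\ell^2=0$, in which $h_t(x_*)=0$ almost surely.

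\section{Constant and Polyak stepsizes give nonnegative objectives}\label{sec:steps}

For a parameter $\theta\in(0,1]$ define
\begin{align}\label{phi}
\boxed{\ \Phi_t(x)=B_\psi(x;x_t)+\eta_t m_t(x),\qquad m_t(x)=\theta h_t(x_t)+\ip{g_t}{x-x_t}.\ }
\end{align}
This is $\eta_t$ times the objective in \eqref{update}, plus a constant. Hence $x_{t+1}$ minimizes $\Phi_t$ over $\X$, and $\Phi_t-\psi$ is affine. To apply Lemma~\ref{lem:main} we only have to check the sign of $\Phi_t$.

\subsection{Constant stepsize}

For $\theta=1$, relative smoothness says that $\Phi_t/\eta$ lies above the nonnegative function $h_t$.

\begin{lemma}\label{lem:const}
Let $f_{\xi_t}$ be $L$-smooth relative to $\psi$, and take $\theta=1$ and $\eta_t=\eta\in(0,1/L]$. Then $\Phi_t\ge0$ on $\X$.
\end{lemma}

\subsection{Polyak stepsize}

For a scale $c$ and a cap $\eta_b>0$, \citet{dorazio} define
\begin{align}\label{msps}
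\text{\algmax{}:}\qquad \eta_t=\min\left\{\frac{\mu_\psi\,(f_{\xi_t}(x_t)-f_{\xi_t}^*)}{c\,\|g_t\|_*^2},\ \eta_b\right\}.
\end{align}
The rule without the cap is mSPS.\footnote{If $g_t=0$, strong convexity of $\psi$ gives $x_{t+1}=x_t$ for every stepsize. In the analysis we then let $\eta_t$ be the constant $\alpha$ of Lemma~\ref{lem:polyak}.} It is exactly the largest stepsize for which $\Phi_t$, with $\theta=1/(2c)$, stays nonnegative on $\R^d$ after $B_\psi$ is replaced by its quadratic lower bound.

\begin{lemma}\label{lem:polyak}
Let $f_{\xi_t}$ be $L$-smooth and $\psi$ be $\mu_\psi$-strongly convex for $\|\cdot\|$. Take $c\ge\frac12$, $\theta=1/(2c)$, $\ell_\xi=f_\xi^*$, and $\eta_t$ from \eqref{msps}. Then $\eta_t\ge\alpha:=\min\{\mu_\psi/(2cL),\eta_b\}$, and $\Phi_t\ge0$ on $\X$.
\end{lemma}

\section{Convergence with constant stepsize and with mirror SPS}\label{sec:rates}

Let $\E_t$ denote the expectation over $\xi_t$ given $\xi_1,\dots,\xi_{t-1}$, and abbreviate
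\[
D_t=B_\psi(x_*;x_t),\qquad G_t=B_f(x_*;x_t)+(1-\theta)h(x_t).
\]
Lemma~\ref{lem:main} gives $D_{t+1}\le\Phi_t(x_*)$. Averaging this over $\xi_t$ produces the recursion behind every rate in the paper.

\begin{proposition}\label{prop:rec}
Let $0<\alpha\le\eta_b$ be constants. Suppose that, almost surely and for all $t$, $\Phi_t\ge0$ on $\X$ and $\alpha\le\eta_t\le\eta_b$. If $\alpha<\eta_b$, suppose also that $f_\xi$ is almost surely convex. Then
\begin{align}\label{rec}
\E_t[D_{t+1}]\le D_t-\alpha G_t+\eta_b\sigma_\ell^2,
\end{align}
and consequently\footnote{For non-convex $f$ the terms $G_s$ can be negative. Bounds on their mean are asserted whenever that mean is defined in $[-\infty,\infty]$.}
\begin{align}\label{avg}
\E\left[\frac1t\sum_{s=1}^tG_s\right]\le\frac{D_1}{\alpha t}+\frac{\eta_b\sigma_\ell^2}{\alpha}.
\end{align}
If moreover $f$ is $\mu$-strongly convex and $(1/\alpha)$-smooth relative to $\psi$, then
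\begin{align}\label{lin}
\E[D_{t+1}]\le(1-\mu\alpha)^tD_1+\frac{\eta_b\sigma_\ell^2}{\alpha\mu}.
\end{align}
\end{proposition}

\subsection{Relative smoothness and constant stepsize}

Combining Proposition~\ref{prop:rec} with Lemma~\ref{lem:const} gives the first pair of results.

\begin{theorem}[{\citealp[Theorems 1 and 3]{dorazio}}]\label{thm:const}
Let $f_\xi$ be almost surely $L$-smooth relative to $\psi$, let $\sigma_\X^2<\infty$, and run SMD with a constant stepsize $0<\eta\le1/L$.
\begin{enumerate}
\item[(a)] If $f$ is $\mu$-strongly convex relative to $\psi$, then
\[
\E[B_\psi(x_*;x_{t+1})]\le(1-\mu\eta)^tB_\psi(x_*;x_1)+\frac{\sigma_\X^2}{\mu}.
\]
\item[(b)] With no convexity assumption on $f$,
\[
\E\left[\frac1t\sum_{s=1}^tB_f(x_*;x_s)\right]\le\frac{B_\psi(x_*;x_1)}{\eta t}+\sigma_\X^2.
\]
\end{enumerate}
\end{theorem}

As in the original statements, the losses $f_\xi$ may be non-convex, and both $x_*$ and the iterates may lie on the boundary of $\X$.

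\subsection{Smoothness and mirror SPS}

Using Lemma~\ref{lem:polyak} in place of Lemma~\ref{lem:const} gives the second pair.

\begin{theorem}[{\citealp[Theorems 5 and 7]{dorazio}}]\label{thm:polyak}
Let $f_\xi$ be almost surely convex and $L$-smooth for $\|\cdot\|$, let $\psi$ be $\mu_\psi$-strongly convex for the same norm, and let $\sigma^2<\infty$. Run SMD with \algmax{}, and put $\alpha=\min\{\mu_\psi/(2cL),\eta_b\}$.
\begin{enumerate}
\item[(a)] If $c\ge\frac12$ and $f$ is $\mu$-strongly convex relative to $\psi$, then
\[
\E[B_\psi(x_*;x_{t+1})]\le(1-\mu\alpha)^tB_\psi(x_*;x_1)+\frac{\eta_b\sigma^2}{\alpha\mu}.
\]
\item[(b)] If $c>\frac12$, then
\[
\E[f(\bar x_t)-f(x_*)]\le\frac{2c}{2c-1}\left(\frac{B_\psi(x_*;x_1)}{\alpha t}+\frac{\eta_b\sigma^2}{\alpha}\right).
\]
\end{enumerate}
\end{theorem}

The original form of (b) assumes $c\ge1$ and has leading factor $2$. It follows because $2c/(2c-1)\le2$ in that range.

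\subsection{Exact convergence under interpolation}

When the noise term vanishes, \eqref{avg} bounds the expectation of the whole series $\sum_tG_t$. This is enough for almost sure convergence.

\begin{corollary}\label{cor:as}
Take the setting of Theorem~\ref{thm:const} with $\sigma_\X^2=0$, or that of Theorem~\ref{thm:polyak} with $\sigma^2=0$. Almost surely, $B_\psi(x_*;x_t)\to0$ in part (a) of either theorem, $B_f(x_*;x_t)\to0$ in Theorem~\ref{thm:const}(b) if $f$ is convex, and $f(x_t)\to f(x_*)$ in Theorem~\ref{thm:polyak}(b). When $\sigma^2=0$, all conclusions for \algmax{} also hold for mSPS, with $\alpha=\mu_\psi/(2cL)$ and no noise term.
\end{corollary}

\subsection{Comparison with related works}\label{sec:compare}

The proofs of \citet{dorazio} are already elementary, and our saving is in the number of steps. They use the three-point identity to derive a one-step inequality with the error term
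\[
\eta_t\ip{g_t}{x_t-x_{t+1}}-B_\psi(x_{t+1};x_t).
\]
They bound this term in two ways: by a descent lemma involving $f_{\xi_t}(x_{t+1})$ for the constant stepsize, and by the Fenchel--Young inequality for \algmax{}. A further lemma proves self-bounding. Three separate chains of inequalities then give three recursions, and two quoted supermartingale results give almost sure convergence.

In our proof this error term is never formed, so there is no descent lemma and no estimate of $x_{t+1}-x_t$. The Fenchel--Young and self-bounding steps are the same minimization of a quadratic, at two values of the curvature. The three recursions become \eqref{rec}, and monotone convergence replaces the supermartingale results.

The shortest other proof we know for the constant stepsize is that of \citet[Theorem 3.1 with Proposition 2.2 and Corollary 2.3]{hendrikx}. It has two stages: an exact identity for $D_{t+1}$, and then a bound on $B_\psi(x_t;x_{t+1})$ by the decrease of the sampled loss. Both use the equation $\nabla\psi(x_{t+1})=\nabla\psi(x_t)-\eta g_t$. This equation can fail when the constraint is active, so projections require an extension with a modified mirror map and variance. Lemmas~\ref{lem:main} and~\ref{lem:const} take one line each and already include projections. On the other hand, Hendrikx's analysis can give a neighborhood that shrinks with $\eta$, which Theorem~\ref{thm:const} does not.

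\section{A Polyak stepsize for relatively smooth optimization}\label{sec:relative}

Proposition~\ref{prop:rec} mentions no norm. This suggests using the test itself, with $\theta=1$, to choose the stepsize:
\begin{align}\label{relstep}
\eta_t=\max\Big\{\eta\in(0,\eta_b]:\ f_{\xi_t}(x_t)+\ip{g_t}{x-x_t}+\tfrac1\eta B_\psi(x;x_t)\ge\ell_{\xi_t}\ \text{ for all }x\in\X\Big\}.
\end{align}
For $\psi=\frac12\|\cdot\|_2^2$, $\X=\R^d$ and $\ell_\xi=f_\xi^*$, this is the capped SPS of \citet{loizou} with $c=\frac12$. In general, checking a candidate $\eta$ costs one mirror step, since that step minimizes the left side of the inequality. It needs neither $L$ nor a new evaluation of the loss.

\begin{theorem}\label{thm:relative}
Let $f_\xi$ be almost surely convex and $L$-smooth relative to $\psi$, and put $\alpha=\min\{1/L,\eta_b\}$. The stepsize \eqref{relstep} is well defined, and SMD with this stepsize satisfies
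\[
\E\left[\frac1t\sum_{s=1}^tB_f(x_*;x_s)\right]\le\frac{B_\psi(x_*;x_1)}{\alpha t}+\frac{\eta_b\sigma_\ell^2}{\alpha}.
\]
If $f$ is also $\mu$-strongly convex relative to $\psi$, then
\[
\E[B_\psi(x_*;x_{t+1})]\le(1-\mu\alpha)^tB_\psi(x_*;x_1)+\frac{\eta_b\sigma_\ell^2}{\alpha\mu}.
\]
If $\eta_t$ is instead the first of $\eta_b,\eta_b/2,\eta_b/4,\dots$ to satisfy the inequality in \eqref{relstep}, both bounds hold with $\alpha=\min\{1/(2L),\eta_b\}$.
\end{theorem}

Here $\psi$ need be neither smooth nor strongly convex for any norm. With $\ell_\xi=f_\xi^*(\X)$ the noise term is $\sigma_\X^2$, so the neighborhood vanishes whenever the losses share a minimizer over $\X$.

\section{Conclusions and future work}

The constant stepsize and \algmax{} converge for the same reason: each keeps a shifted mirror objective nonnegative while staying bounded away from zero. This gives one short proof of the four main theorems of \citet{dorazio}, and extends their adaptive linear rate to relatively smooth losses. We have not revisited their supplementary results on non-smooth problems and on the Polyak--\L{}ojasiewicz condition.

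The sublinear bound of Theorem~\ref{thm:relative} controls $B_f(x_*;x_t)$ and not the objective gap. Proposition~\ref{prop:rec} would control the gap if stepsizes bounded away from zero passed the test for some $\theta<1$. It would be useful to know which mirror maps allow this.

\begin{thebibliography}{99}

\bibitem[Asi and Duchi(2019)]{asi}
H.~Asi and J.~C. Duchi. Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity. \emph{SIAM Journal on Optimization}, 29(3), 2019.

\bibitem[Bauschke et~al.(2017)]{bauschke}
H.~H. Bauschke, J.~Bolte, and M.~Teboulle. A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications. \emph{Mathematics of Operations Research}, 42(2), 2017.

\bibitem[Birnbaum et~al.(2011)]{birnbaum}
B.~Birnbaum, N.~R. Devanur, and L.~Xiao. Distributed algorithms via gradient descent for Fisher markets. In \emph{ACM Conference on Electronic Commerce}, 2011.

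\bibitem[Chen and Teboulle(1993)]{chen}
G.~Chen and M.~Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM Journal on Optimization}, 3(3), 1993.

\bibitem[Davis et~al.(2018)]{davis}
D.~Davis, D.~Drusvyatskiy, and K.~J. MacPhee. Stochastic model-based minimization under high-order growth. arXiv:1807.00255, 2018.

\bibitem[D'Orazio et~al.(2021)]{dorazio}
R.~D'Orazio, N.~Loizou, I.~Laradji, and I.~Mitliagkas. Stochastic mirror descent: Convergence analysis and adaptive variants via the mirror stochastic Polyak stepsize. arXiv:2110.15412, 2021.

\bibitem[Dragomir et~al.(2021)]{dragomir}
R.-A. Dragomir, M.~Even, and H.~Hendrikx. Fast stochastic Bregman gradient methods: Sharp analysis and variance reduction. arXiv:2104.09813, 2021.

\bibitem[Gower et~al.(2023)]{gower}
R.~Gower, D.~A. Lorenz, and M.~Winkler. A Bregman--Kaczmarz method for nonlinear systems of equations. arXiv:2303.08549, 2023.

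\bibitem[Hendrikx(2024)]{hendrikx}
H.~Hendrikx. Investigating variance definitions for stochastic mirror descent with relative smoothness. arXiv:2404.12213, 2024.

\bibitem[Kunstner et~al.(2026)]{kunstner}
F.~Kunstner, R.~D'Orazio, V.~S. Portella, and A.~Taylor. Mirror Polyak and a primal-dual lifting. arXiv:2608.17252, 2026.

\bibitem[Loizou et~al.(2021)]{loizou}
N.~Loizou, S.~Vaswani, I.~Laradji, and S.~Lacoste-Julien. Stochastic Polyak step-size for SGD: An adaptive learning rate for fast convergence. In \emph{AISTATS}, 2021.

\bibitem[Lu et~al.(2018)]{lu}
H.~Lu, R.~M. Freund, and Y.~Nesterov. Relatively smooth convex optimization by first-order methods, and applications. \emph{SIAM Journal on Optimization}, 28(1), 2018.

\bibitem[Orabona and D'Orazio(2025)]{orabona}
F.~Orabona and R.~D'Orazio. New perspectives on the Polyak stepsize: Surrogate functions and negative results. arXiv:2505.20219, 2025.

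\bibitem[Schaipp et~al.(2026)]{schaipp}
F.~Schaipp, R.~M. Gower, and A.~Taylor. Step-size stability in stochastic optimization: A theoretical perspective. arXiv:2602.09842, 2026.

\bibitem[Srebro et~al.(2010)]{srebro}
N.~Srebro, K.~Sridharan, and A.~Tewari. Smoothness, low noise and fast rates. In \emph{Advances in Neural Information Processing Systems}, 2010.

\bibitem[Tseng(2008)]{tseng}
P.~Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

\bibitem[Zhang et~al.(2026)]{zhang}
L.~Zhang, H.~Chen, H.~Wang, and H.~Zhang. Stochastic block Bregman projection with Polyak-like stepsize for possibly inconsistent convex feasibility problems. arXiv:2603.29348, 2026.

\end{thebibliography}

\appendix

\section{Proofs for Sections \ref{sec:background} and \ref{sec:steps}}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:main}}

Since $\Phi-\psi$ is affine, $B_\psi=B_\Phi$. Thus for $x\in\X$,
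\[
B_\psi(x;x^+)=\Phi(x)-\underbrace{\Phi(x^+)}_{\ge0}-\underbrace{\ip{\nabla\Phi(x^+)}{x-x^+}}_{\ge0}\le\Phi(x).
\]
The inner product is nonnegative because $x^+$ minimizes $\Phi$ on the segment $[x^+,x]\subseteq\X$. \qed

\subsection{Proof of Lemma \ref{lem:const}}

For $x\in\X$ we have $B_\psi(x;x_t)\ge\eta LB_\psi(x;x_t)\ge\eta B_{h_t}(x;x_t)$, so
\[
\Phi_t(x)\ge\eta\big(B_{h_t}(x;x_t)+h_t(x_t)+\ip{g_t}{x-x_t}\big)=\eta h_t(x)\ge0,
\]
as claimed. \qed

\subsection{Proof of Lemma \ref{lem:polyak}}

The minimum of $\ip{g_t}{v}$ over $\|v\|=r$ is $-r\|g_t\|_*$. Minimizing next over $r\ge0$ gives, for any $\lambda>0$,
\begin{align}\label{quad}
\min_{v\in\R^d}\ \ip{g_t}{v}+\frac\lambda2\|v\|^2=-\frac{\|g_t\|_*^2}{2\lambda}.
\end{align}
Smoothness and \eqref{quad} with $\lambda=L$ give $0=\inf_{\R^d}h_t\le h_t(x_t)-\|g_t\|_*^2/(2L)$. Substituting in \eqref{msps} yields $\eta_t\ge\alpha$. Strong convexity of $\psi$ and \eqref{quad} with $\lambda=\mu_\psi/\eta_t$ give, for $x\in\X$,
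\[
\frac{\Phi_t(x)}{\eta_t}\ge\frac{h_t(x_t)}{2c}-\frac{\eta_t\|g_t\|_*^2}{2\mu_\psi},
\]
and the right side is nonnegative by \eqref{msps}. \qed

\section{Proofs for Section \ref{sec:rates}}\label{app:rates}

\subsection{Proof of Proposition \ref{prop:rec}}

By Lemma~\ref{lem:main},
\begin{align}\label{path}
D_{t+1}\le\Phi_t(x_*)=D_t+\alpha m_t(x_*)+(\eta_t-\alpha)m_t(x_*).
\end{align}
The last term is at most $(\eta_b-\alpha)h_t(x_*)$. If $\alpha=\eta_b$, both quantities are zero. Otherwise $\theta\le1$ and convexity give $m_t(x_*)\le h_t(x_t)+\ip{g_t}{x_*-x_t}\le h_t(x_*)$, and we use $0\le\eta_t-\alpha\le\eta_b-\alpha$ and $h_t(x_*)\ge0$. Since $x_t$ does not depend on $\xi_t$,
\[
\E_t[h_t(x_*)]=\sigma_\ell^2,\qquad
\E_t[m_t(x_*)]=\theta h(x_t)+\ip{\nabla f(x_t)}{x_*-x_t}=\sigma_\ell^2-G_t.
\]
This proves \eqref{rec}.

Integrating out $\xi_t,\dots,\xi_1$ in turn, and applying \eqref{rec} each time, gives\footnote{The iterated integration is valid by Fubini--Tonelli when the negative part of $\sum_{s\le t}G_s$ is integrable, which is automatic for convex $f$. Otherwise the left side of \eqref{avg}, if defined, equals $-\infty$.}
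\[
\E\Big[D_{t+1}+\alpha\sum_{s=1}^tG_s\Big]\le D_1+t\eta_b\sigma_\ell^2.
\]
Dropping $D_{t+1}\ge0$ proves \eqref{avg}.

Under the hypotheses of \eqref{lin} we have $\mu D_t\le B_f(x_*;x_t)\le D_t/\alpha$. If $\mu\alpha>1$, every $D_t$ is therefore zero and \eqref{lin} is trivial. If $\mu\alpha\le1$, insert $G_t\ge\mu D_t$ in \eqref{rec} to get $\E[D_{t+1}]\le(1-\mu\alpha)\E[D_t]+\eta_b\sigma_\ell^2$. Then \eqref{lin} follows by induction on $t$. \qed

\subsection{Proof of Theorem \ref{thm:const}}

By Lemma~\ref{lem:const}, Proposition~\ref{prop:rec} applies with $\ell_\xi=f_\xi^*(\X)$, $\theta=1$ and $\alpha=\eta_b=\eta$. Since $B_f=\E[B_{f_\xi}]\le LB_\psi\le B_\psi/\alpha$, part (a) is \eqref{lin}. Part (b) is \eqref{avg}. \qed

\subsection{Proof of Theorem \ref{thm:polyak}}

By Lemma~\ref{lem:polyak}, Proposition~\ref{prop:rec} applies with $\ell_\xi=f_\xi^*$ and $\theta=1/(2c)$. Since $B_f=\E[B_{f_\xi}]\le(L/\mu_\psi)B_\psi\le B_\psi/\alpha$, part (a) is \eqref{lin}. For (b), convexity of $f$ and $h\ge f-f(x_*)$ give
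\[
\frac1t\sum_{s=1}^tG_s\ge\frac{1-\theta}{t}\sum_{s=1}^t h(x_s)\ge\frac{2c-1}{2c}\big(f(\bar x_t)-f(x_*)\big),
\]
and we apply \eqref{avg}. \qed

\subsection{Proof of Corollary \ref{cor:as}}

In each case both summands of $G_t$ are nonnegative. By \eqref{avg} and monotone convergence, $\E[\sum_{t\ge1}G_t]\le D_1/\alpha$. The series is therefore finite almost surely, and $G_t\to0$. The three limits follow, respectively, from $G_t\ge\mu D_t$, from $G_t=B_f(x_*;x_t)$, and from $G_t\ge(1-\theta)(f(x_t)-f(x_*))$.

For mSPS, the proof of Lemma~\ref{lem:polyak} is unchanged and gives $\alpha=\mu_\psi/(2cL)$. The cap was used only to bound the last term of \eqref{path}. That term is now nonpositive, because $m_t(x_*)\le h_t(x_*)=0$ almost surely. \qed

\section{Proof of Theorem \ref{thm:relative}}

The inequality in \eqref{relstep} says that $\Phi_t\ge0$ on $\X$ for $\theta=1$ and stepsize $\eta$. For each $x$ it is a closed condition on $\eta\in(0,\eta_b]$, and by Lemma~\ref{lem:const} it holds for all $\eta\le1/L$. The maximum therefore exists and is at least $\min\{1/L,\eta_b\}$. Halving can reject only values above $1/L$, so it stops at a value that is at least $\min\{1/(2L),\eta_b\}$. In both cases $B_f\le LB_\psi\le B_\psi/\alpha$, and the two bounds are \eqref{avg} and \eqref{lin}. \qed

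\end{document}
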